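# First, second and third order laws for the purely temporal information of slowly varying spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Panzeri and Schultz found that, when firing rates and correlations vary slowly, the information which spike times add to spike counts is of third order in the window length $T$. Their calculation holds the population fixed as $T\to0$. We determine how much of this law survives uniformly over populations. We assume that the correlation functions of every order are bounded by products of single cell rate bounds, and that each time derivative multiplies the bound by at most $\Omega$.

The largest possible purely temporal information, per unit of total rate bound, then depends upon where the assumption is made. If it holds on the whole time axis, this quantity is at most $\Omega^2T^3/24$ for every $T$ (with information in nats), and the constant is optimal. If it holds only on a fixed bounded interval centred on the window, the worst case for small $T$ is of order $T^2$, up to logarithmic factors. If it holds only inside the window, the worst case is of order $T/\ln(1/\Omega T)$. In this last case, timing information of order one first becomes possible, as $\Omega T\to0$, when the bound on the mean spike count reaches about $\frac12\ln(1/\Omega T)$, and two cells suffice. The lower bounds come from explicit populations, which depend on $T$. Under the whole axis assumption we also obtain a sharp bound on the information lost by binning a recording of any length.

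## 1 Introduction

Almost every analysis of a neural recording begins by counting spikes in time bins. The usual justification is that little can be lost if the bins are short compared with the timescale on which the response statistics change. The same comparison of timescales underlies the distinction between rate and temporal encoding (Theunissen and Miller, 1995). In practice the loss is assessed empirically, by varying the resolution (Strong et al., 1998; Kühn et al., 2025).

Panzeri and Schultz (2001) made this justification quantitative. They expanded the information in the length $T$ of the observation window, assuming that rates and correlations vary slowly over the period considered. They found a spike count coding phase, in which the information available only from spike timing is of order $T^3$.

The expansion requires that the whole population emit few spikes, so its range contracts as cells are added (see also Bezzi et al., 2000). Later work has given an exact decomposition of the information (Pola et al., 2003), and expansions in the strength of the correlations (Mahuas et al., 2023; Kühn et al., 2025). To our knowledge, however, no bound on the purely temporal information has been available that is uniform in the size and correlation structure of the population.

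Here we obtain such bounds, together with examples showing that their exponents cannot be improved. The cubic law, including its coefficient $1/24$, extends to every population and every window, provided that all correlation functions vary slowly at all times. No bounded interval of slow variation, however long, is enough for a uniform cubic law. On a bounded interval the worst case exponent is two, and on the window alone it is one. The behaviour of the cells outside the window thus limits what their timing can convey inside it.

Sections 2 and 3 define the problem and express the response probabilities through correlation functions. Section 4 states the results, and sections 5 to 7 prove them for the three domains in turn. Section 8 sets out their limitations, and section 9 relates them to other work. Auxiliary lemmas are proved in the appendices.

## 2 The purely temporal information of a population

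A stimulus $s$ is drawn from a finite set, and $\langle\cdot\rangle_s$ denotes the average over it. Given $s$, a finite population of cells fires according to a point process on a time interval $D$. We observe only the window $W=[-T/2,T/2]\subseteq D$. Let $I_{\rm times}$ be the information about $s$ in the labelled spike times in $W$, and $I_{\rm counts}$ that in the vector of spike counts of the individual cells. The purely temporal information is

$$\Delta I=I_{\rm times}-I_{\rm counts}.$$

All information is measured in nats. For a cell with firing rate $r(t;s)$, the leading term found by Panzeri and Schultz (2001, section 6) is

$$\Delta I\simeq\frac{T^3}{24}\left[\Big\langle\frac{r'^2}{r}\Big\rangle_s-\frac{\langle r'\rangle_s^2}{\langle r\rangle_s}\right]_{t=0}.\tag{1}$$

We write a spike as $x=(a,t)$, where $a$ labels the cell. An integral over spikes includes a sum over labels. The correlation function $\rho(x_1,\dots,x_k;s)$ is the density of the expected number of ordered $k$-tuples of distinct spikes, with $\rho=1$ for $k=0$. For $k=1$ it is the rate $r_a(t;s)$. For $k=2$ it is $r_ar_b(1+\gamma_{ab})$, where $\gamma$ is the scaled noise correlation density.

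**Definition.** Fix $\Omega>0$. A population is *slow on $D$*, with rate bound $R=\sum_aR_a$, if its correlation functions are smooth in the times and

$$\big|\partial^\alpha\rho(x_1,\dots,x_k;s)\big|\le\Omega^{|\alpha|}R_{a_1}\cdots R_{a_k}\tag{2}$$

for all $s$, all $k$, all labels, all times in $D$, and every multi-index $\alpha$ of time derivatives, including $\alpha=0$.

Thus $1/\Omega$ is the characteristic response timescale. When $D=\mathbb R$, Bernstein's inequality shows that (2) is equivalent to its case $\alpha=0$ together with band limitation to angular frequencies $[-\Omega,\Omega]$ in each time. This class contains all doubly stochastic Poisson populations with uniformly bounded rates in that band. It also contains strongly repulsive processes, such as the sine process of random matrix theory.

We shall use two dimensionless parameters,

$$\varepsilon=\Omega T,\qquad\Lambda=RT,$$

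the second of which bounds the mean number of spikes in the window. For independent populations driven by independent stimuli, both $\Delta I$ and $R$ add. The natural worst case quantity is therefore

$$\Phi_D(T)=\sup\frac{\Delta I}{R},\tag{3}$$

taken over all finite stimulus ensembles and all populations slow on $D$.

## 3 From correlation functions to response probabilities

Fix $s$ and omit it from the notation. For a list $x=(x_1,\dots,x_N)$ with times anywhere in $D$, define

$$j(x)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{W^k}\rho(x,y)\,dy.\tag{4}$$

By (2) the series can be differentiated term by term, and

$$|\partial^\alpha j(x)|\le e^\Lambda\,\Omega^{|\alpha|}R_{a_1}\cdots R_{a_N}.\tag{5}$$

Integrate (4) against a bounded test function $\varphi$ of bounded support. The result is the expected sum, over ordered $N$-tuples $x$ of distinct spikes, of $\varphi(x)\sum_k(-1)^k\binom\nu k$, where $\nu$ is the number of other spikes in $W$. The interchange of sums is justified by (2). The alternating sum equals one if $\nu=0$ and zero otherwise. Hence $j(x)$ is the density for finding spikes at $x$ and no others in $W$.

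For times in $W$ this is the usual Janossy density (Daley and Vere-Jones, 2003): $j/N!$ is the probability density of the observed spikes, listed in random order. The further fact we need is that **$j$ remains non-negative when its arguments leave the window, as long as they stay in $D$.** Substituting (4) and using the binomial theorem also gives

$$\sum_{N\ge0}\frac1{N!}\int_{W^N}j\big((a,t),y\big)\,dy=r_a(t)\qquad\text{for every }t\in D.\tag{6}$$

Now divide $W$ into equal bins of width $\Delta t$. Let $I_{\Delta t}$ be the information in the number of spikes of each cell in each bin, so that $I_T=I_{\rm counts}$. For a function $f\ge0$ with mean $\bar f$ on a box $\Gamma$, put

$${\rm Ent}_\Gamma f=\int_\Gamma f\ln(f/\bar f).$$

Once the cell and bin of each listed spike are known, the times lie in a box $\Gamma$ which is a product of bins. The difference $I_{\rm times}-I_{\Delta t}$ is the conditional information about $s$ in the position within that box. Mutual information is at most the average relative entropy from any reference law that does not depend on $s$. Taking the uniform law as reference, we obtain

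$$I_{\rm times}-I_{\Delta t}\le\Big\langle\sum_{\bf a}\frac1{N!}\sum_\Gamma{\rm Ent}_\Gamma\,j({\bf a},\cdot)\Big\rangle_s,\tag{7}$$

where ${\bf a}=(a_1,\dots,a_N)$ runs over label lists of all lengths $N\ge0$.

For a single bin it is convenient to set

$$p_{\bf a}=\frac{T^N}{N!}\,j({\bf a},\cdot),\qquad B_{\bf a}=\frac{e^\Lambda}{N!}\prod_{i=1}^N(R_{a_i}T).$$

Let $P_{\bf a}$ and $\|p_{\bf a}\|$ be the mean and the root mean square of $p_{\bf a}$ on $W^N$. Then $P_{\bf a}$ is the probability of the list ${\bf a}$, and

$$|\partial^\alpha p_{\bf a}|\le B_{\bf a}\Omega^{|\alpha|},\qquad\sum_{\bf a}B_{\bf a}z^N=e^{\Lambda(1+z)}.\tag{8}$$

Applying Jensen's inequality to (7), and omitting lists of probability zero, gives

$$\Delta I\le\Big\langle\sum_{\bf a}P_{\bf a}Y_{\bf a}\Big\rangle_s,\qquad Y_{\bf a}=\ln\frac{\|p_{\bf a}\|^2}{P_{\bf a}^2}.\tag{9}$$

## 4 Analytical results

**Theorem 1.** *The worst case (3) obeys the following three laws.*

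**Case 1, the whole time axis.** *As $\varepsilon\to0$,*

$$\big(1-O(\varepsilon)\big)\frac{\Omega^2T^3}{24}\le\Phi_{\mathbb R}(T)\le\frac{\Omega^2T^3}{24}.$$

*The upper bound holds for every $T$.*

**Case 2, the window alone.** *For $\varepsilon\le1$,*

$$(2\ln2-1)\,\frac{T}{\ln(1/\varepsilon)+4}\le\Phi_W(T)\le\frac{49}{12}\,\frac{T}{\ln(1/\varepsilon)+1}.$$

**Case 3, a bounded interval.** *Fix $M>0$ and let $M_0=\min(M,1/\Omega)$. For all $T$ below a threshold depending on $M$ and $\Omega$,*

$$\frac{c\,T^2}{M\ln^4(M/T)}\le\Phi_{[-M,M]}(T)\le\frac{41\,T^2}{M_0},$$

*where $c>0$ is an absolute constant. The upper bound holds whenever $T\le M_0/8$.*

The upper bound in Case 1 is a special case of a statement about timing precision.

**Theorem 2.** *Let a population be slow on $\mathbb R$, and let $r_*=\sup_{t\in\mathbb R}\langle\sum_ar_a(t;s)\rangle_s$, so that $r_*\le R$. For every $T$ and every division of the window into bins of width $\Delta t$,*

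$$I_{\rm times}-I_{\Delta t}\le r_*T\,\frac{(\Omega\,\Delta t)^2}{24}.$$

If the stimulus-averaged rate is constant, the loss is thus at most $(\Omega\Delta t)^2/24$ per spike. For a bandwidth of 20 Hz and bins of 5 ms, this is 0.024 bits per spike, whatever the number of cells.

Our last result locates the number of spikes at which counts cease to suffice in Case 2.

**Theorem 3.** *Every population slow on $W$ satisfies*

$$\Delta I\le\varepsilon\,e^{2\Lambda}\sqrt{\Lambda/12}.$$

*Hence, for fixed $\delta>0$, $\Delta I\to0$ uniformly over $\Lambda\le(\frac12-\delta)\ln(1/\varepsilon)$ as $\varepsilon\to0$. On the other hand, for every $\varepsilon\le1$ there is a pair of cells, slow on $W$ and responding to two stimuli, with*

$$\Lambda\le\tfrac12\ln(1/\varepsilon)+2,\qquad I_{\rm counts}=0,\qquad I_{\rm times}=\ln2-\tfrac12.$$

The examples for Cases 2 and 3 do not exploit any slack in (2). They satisfy the stronger, relative condition

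$$|\partial^\alpha\rho|\le\Omega^{|\alpha|}\rho,\tag{10}$$

and their firing rates conditional on any set of other spikes remain bounded.

## 5 Band-limited responses and the precision of spike timing

We need two inequalities for functions of one variable, both proved in Appendix A. The first is a case of the logarithmic Sobolev inequality of Mueller and Weissler (1982).

**Lemma 1.** *If $J$ is positive and continuously differentiable on $[t_0,t_1]$, then*

$${\rm Ent}_{[t_0,t_1]}J\le\frac14\int_{t_0}^{t_1}(t-t_0)(t_1-t)\frac{J'(t)^2}{J(t)}\,dt.$$

**Lemma 2.** *Let $J$ be entire of exponential type at most $\Omega$, and bounded and non-negative on $\mathbb R$. For $k\in\mathbb Z$ put $\tau_k=(2k+1)\pi/\Omega$ and $c_k=4/[\pi(2k+1)]^2$, so that $\sum_kc_k=1$. Then for real $t$,*

$$J'(t)^2\le\Omega^2J(t)\sum_kc_kJ(t+\tau_k).$$

**Proof of Theorem 2.** Entropy is subadditive on product spaces (Boucheron et al., 2013, chapter 4). That is, ${\rm Ent}_\Gamma f$ is at most the sum over coordinates of the entropy in that coordinate, integrated over the others. Apply this to (7). Since $j$ is symmetric in the spikes, the $N$ coordinates contribute equally after summation over labels and boxes. Writing $J_{a,y}(t)=j((a,t),y)$, we find

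$$I_{\rm times}-I_{\Delta t}\le\Big\langle\sum_{\rm bins}\sum_a\sum_{N\ge0}\frac1{N!}\int_{W^N}{\rm Ent}_{\rm bin}J_{a,y}\;dy\Big\rangle_s.\tag{11}$$

By (5), each $J_{a,y}$ is bounded on $\mathbb R$ and extends to an entire function of type at most $\Omega$. By section 3, it is non-negative on all of $\mathbb R$. Apply both lemmas to $J_{a,y}+\delta$ and let $\delta\downarrow0$. For the bin $[t_0,t_1]$ this gives

$${\rm Ent}_{\rm bin}J_{a,y}\le\frac{\Omega^2}4\int_{t_0}^{t_1}(t-t_0)(t_1-t)\sum_kc_kJ_{a,y}(t+\tau_k)\,dt.$$

The right side is linear in $J_{a,y}$, and all its terms are non-negative. We may therefore carry out the sum over $N$ and the integral over $y$ in (11) first. By (6), they replace $J_{a,y}(t+\tau_k)$ with $r_a(t+\tau_k;s)$. The sum over cells, averaged over stimuli, is at most $r_*$. Each bin thus contributes at most

$$\frac{\Omega^2}4\,r_*\,\frac{\Delta t^3}6.$$

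There are $T/\Delta t$ bins, which proves the theorem. Taking $\Delta t=T$ gives the upper bound in Case 1. ∎

**The constant is optimal.** Take one Poisson cell and equally likely stimuli $s=\pm1$, with

$$r(t;s)=\frac R2\big[1-\cos(\psi+s\Omega t)\big],\qquad\psi=\sqrt\varepsilon,\quad R=\Omega.$$

This cell is slow on $\mathbb R$. Write $r=u+sv$, where

$$u=\frac R2(1-\cos\psi\cos\Omega t),\qquad v=\frac R2\sin\psi\sin\Omega t.$$

Now $\Delta I$ is the information in the times conditional on the count, so it is at least the contribution of responses with one spike. Since $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$, this gives

$$\Delta I\ge e^{-RT}\int_W\frac{v^2}{2u}\,dt.$$

On $W$ we have $u\le R(\psi^2+\varepsilon^2/4)/4$, and so $v^2/2u\ge(1-O(\varepsilon))R\Omega^2t^2/2$. Also $RT=\varepsilon$. Integration gives the lower bound in Case 1, and shows that the constant in Theorem 2 cannot be reduced. ∎

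## 6 Slow variation within the window only

### A pair of cells

Let $s=\pm1$ be equally likely, and put

$$\lambda=\tfrac12\ln(1+2/\varepsilon),\qquad\eta=e^{-2\lambda}=\frac{\varepsilon}{2+\varepsilon}.$$

The first cell is Poisson with constant rate $\lambda/T$. Let $\sigma=+1$ if its count in $W$ is even, and $\sigma=-1$ otherwise. The second cell fires exactly one spike in $W$, with density

$$\frac1T\Big(1+s\sigma\,\frac{2t}T\Big).$$

The parity $\sigma$ acts as the key of a one-time pad. An observer of the response knows it exactly, whereas the correlation functions almost average it away.

For a Poisson variable $N$ of mean $\lambda$,

$$\mathbb E\big[N(N-1)\cdots(N-k+1)(-1)^N\big]=(-\lambda)^ke^{-2\lambda}.$$

The non-zero correlation functions involving $k$ spikes of the first cell are therefore

$$\Big(\frac\lambda T\Big)^k\qquad\text{and}\qquad\Big(\frac\lambda T\Big)^k\frac1T\Big(1+s(-1)^k\eta\,\frac{2t}T\Big),$$

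without and with the spike of the second cell. They are affine in time, so they contain no fast component of any amplitude. Since $2\eta/(1-\eta)=\varepsilon$, they satisfy (10). They then satisfy (2) with $R_1=\lambda/T$ and $R_2=(1+\eta)/T$. For $\varepsilon\le1$,

$$\Lambda=\lambda+1+\eta\le\tfrac12\ln(3/\varepsilon)+\tfrac43\le\tfrac12\ln(1/\varepsilon)+2.$$

The counts are independent of $s$, while

$$I_{\rm times}=\frac12\int_{-1}^1(1+z)\ln(1+z)\,dz=\ln2-\frac12.$$

This proves the second half of Theorem 3 and the lower bound in Case 2. ∎

The numbers involved are modest. With $T=20$ ms and $1/\Omega=200$ ms, the pair emits 2.5 spikes on average and carries 0.28 bits of purely temporal information. The term (1), which here equals $\eta^2/6$ nats, is about 500 times smaller.

### No population has a lower threshold

By (8) and the Efron–Stein inequality (Boucheron et al., 2013, chapter 3), the variance of $p_{\bf a}$ on $W^N$ is at most $B_{\bf a}^2N\varepsilon^2/12$. Since $\ln(1+z^2)\le z$ for $z\ge0$,

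$$P_{\bf a}Y_{\bf a}\le B_{\bf a}\,\varepsilon\sqrt{N/12}.$$

Under the weights $e^{-2\Lambda}B_{\bf a}$, the length $N$ is Poisson with mean $\Lambda$. Summing in (9) and using the concavity of the square root gives $\Delta I\le\varepsilon e^{2\Lambda}\sqrt{\Lambda/12}$. This completes the proof of Theorem 3. ∎

### No population does better by more than a constant factor

We adapt the standard comparison of norms for polynomials of low degree on the Boolean cube (O'Donnell, 2014, chapter 9). Fix ${\bf a}$ and drop the subscript. Independent uniform times in $W$ can be written as

$$t_i=T\sum_{l\ge2}2^{-l}z_{il},$$

with independent fair signs $z_{il}$. Expand $p$ in products of these signs. Let $\hat p(A)$ be the coefficient indexed by the finite set $A$ of pairs $(i,l)$. It is an average of mixed finite differences of $p$, so (8) gives

$$|\hat p(A)|\le B\prod_{(i,l)\in A}\varepsilon2^{-l}.$$

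As $\sum_{l\ge2}4^{-l}=1/12$, it follows that

$$\sum_A\varepsilon^{-2|A|}\hat p(A)^2\le B^2e^{N/12}.\tag{12}$$

Let $\bar d$ be the mean of $|A|$ under the probability weights $\hat p(A)^2/\|p\|^2$. The logarithmic Sobolev inequality of Gross (1975) states that

$$\mathbb E\left[\frac{p^2}{\|p\|^2}\ln\frac{p^2}{\|p\|^2}\right]\le2\bar d.$$

It extends to countably many signs by bounded martingale convergence. The left side is $-2$ times the mean of $\ln(\|p\|/p)$ under the density $p^2/\|p\|^2$. By Jensen's inequality it is at least $-2\ln(P/\|p\|)=Y$. Hence $Y\le2\bar d$.

Jensen's inequality applied to (12) gives

$$2\bar d\ln(1/\varepsilon)\le2\ln(B/P)+N/12-Y.$$

Combining the two bounds, for $\varepsilon\le1$,

$$Y\le\frac{2\ln(B/P)+N/12}{1+\ln(1/\varepsilon)}.$$

Finally, $\sum_{\bf a}P_{\bf a}\ln(B_{\bf a}/P_{\bf a})\le\ln\sum_{\bf a}B_{\bf a}=2\Lambda$, and $\sum_{\bf a}P_{\bf a}N\le\Lambda$. Substitution in (9) proves the upper bound in Case 2. ∎

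## 7 Slow variation over a bounded interval

### A margin restores a quadratic law

The following inequality, proved in Appendix A, has no constant that grows with the number of spikes.

**Lemma 3.** *Let $u_1,\dots,u_N$ be uniform on $W$ and $\theta_1,\dots,\theta_N$ uniform on $[0,2\pi]$, all independent. For every entire function $f$ of $N$ variables, its root mean square on $W^N$ satisfies*

$$\|f\|\le\mathbb E\,\big|f(u_1+2Te^{{\rm i}\theta_1},\dots,u_N+2Te^{{\rm i}\theta_N})\big|.$$

Let $D=[-M,M]$ and $T\le M_0/8$, and fix $s$. By (8) and Taylor's theorem, $p_{\bf a}$ extends from $D^N$ to an entire function with $|p_{\bf a}(z)|\le B_{\bf a}\exp(\Omega\sum_i|z_i|)$. For complex $\zeta$, define

$$Z_i(\zeta)=u_i+2T(\cos\theta_i+\zeta\sin\theta_i),\qquad Q(\zeta)=\sum_{\bf a}\mathbb E\,\big|p_{\bf a}(Z_1(\zeta),\dots,Z_N(\zeta))\big|.$$

Jensen's inequality and Lemma 3 give

$$\sum_{\bf a}P_{\bf a}Y_{\bf a}\le2\ln\sum_{\bf a}\|p_{\bf a}\|\le2\ln Q({\rm i}).\tag{13}$$

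We bound $Q$ on the boundary of the upper half disc of radius $\beta=M_0/4T\ge2$.

**On the disc.** For $|\zeta|\le\beta$ we have $|Z_i|\le5T/2+M_0/2\le M_0\le1/\Omega$. By (8), the series for $Q$ converges uniformly there, and

$$\ln Q(\zeta)\le(1+e)\Lambda.\tag{14}$$

**On the diameter.** For real $\zeta$ with $|\zeta|\le\beta$, the $Z_i$ lie in $D$. There $p_{\bf a}\ge0$, so the absolute values in $Q$ can be removed. Let $\mu$ and $\mu_\zeta$ be the laws of $u_1$ and $Z_1(\zeta)$. Equation (4) and the binomial theorem give

$$Q(\zeta)=\sum_{k\ge0}\frac{T^k}{k!}\sum_{a_1,\dots,a_k}\int\rho\;d(\mu_\zeta-\mu)^{\otimes k}.$$

The displacement $X=Z_1-u_1$ is independent of $u_1$, with mean zero and variance $2T^2(1+\zeta^2)$. For smooth $f$, therefore,

$$\int f\,d(\mu_\zeta-\mu)=\mathbb E\Big[X^2\int_0^1(1-v)f''(u_1+vX)\,dv\Big].$$

This is the integral of $f''$ against a positive measure on $D$ of mass $T^2(1+\zeta^2)$. Using this in each variable, and then (2), we obtain

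$$\ln Q(\zeta)\le\Lambda\varepsilon^2(1+\zeta^2).\tag{15}$$

**In the interior.** The function $Q$ is continuous, and is a uniform limit of finite sums of moduli of analytic functions. Hence $\ln Q$ is subharmonic. Let $\omega(\zeta)$ be the harmonic measure of the semicircular arc in the half disc, and consider the harmonic function

$$\Lambda\big[\varepsilon^2(1+{\rm Re}\,\zeta^2)+4\omega(\zeta)\big].$$

It dominates $\ln Q$ on the diameter by (15). It does so on the arc by (14), because $\varepsilon^2\beta^2\le1/16$ and $4-1/16>1+e$. Its first term vanishes at $\zeta={\rm i}$, and $\omega({\rm i})=(4/\pi)\arctan(1/\beta)$. The maximum principle now yields

$$\ln Q({\rm i})\le\frac{16\Lambda}{\pi\beta}=\frac{64\,RT^2}{\pi M_0}.$$

With (9) and (13), this proves the upper bound in Case 3, since $128/\pi<41$. ∎

### No margin restores the cubic law

The pair of cells in section 6 used the edges of the window in two ways: to define the key, and to confine the informative spike. Both must now be arranged with correlation functions that are slow throughout $D$. The next two lemmas, proved in Appendix B, supply the replacements.

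Let $n=\lfloor2M/T\rfloor$, and let $\mathbb E_0$ denote the average over independent uniform times $t_1,\dots,t_n$ in $D$. Define $\Psi=0$ unless exactly one of these times lies in $W$. In that event, put $\Psi=+1$ if its modulus exceeds $T/4$, and $\Psi=-1$ otherwise.

**Lemma 4.** *There are absolute constants $C_1,C_2>0$ such that, for small $T/M$, some polynomial $h(t_1,\dots,t_n)$ of total degree at most $d=\lceil C_1M/T\rceil$ satisfies*

$$|h|\le1\text{ on }D^n,\qquad\mathbb E_0h=0,\qquad\mathbb E_0[h\Psi]\ge C_2.$$

**Lemma 5.** *Let $K\ge1$, $m=\lceil\log_2(8K)\rceil$ and $r=40m^3/T$. There are random rates $\xi_1,\dots,\xi_K\in[r,2r]$, and a function $\sigma\in\{-1,0,1\}$ of them, with two properties.*

*(i) For all integers $k_b\ge0$,*
$$\Big|\mathbb E\Big[\sigma\prod_b\xi_b^{k_b}\Big]\Big|\le(2/3)^K\,\mathbb E\prod_b\xi_b^{k_b}.$$

*(ii) From conditionally independent Poisson counts with means $\xi_bT$, one can form an estimate $\hat\sigma\in\{-1,0,1\}$ with $\mathbb E[\sigma\hat\sigma]\ge1/2$.*

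**The population.** Take $T$ small enough that $d^2\ge\Omega M$ and $d\ge1/(\Omega M)$. Let $K$ be the least integer with

$$(2/3)^K\le\tfrac12\,(\Omega M/d^2)^d,\tag{16}$$

so that $K=O(d\ln d)$. The stimuli $s=\pm1$ are equally likely. On each trial, the rates $\xi_b$ are drawn independently of $s$, and $K$ *key cells* fire as Poisson processes at these constant rates. In addition, $n$ *timing cells* each fire one spike in $D$. Given $s$ and the rates, their spike times are independent of the key spikes and have joint density

$$(2M)^{-n}(1+s\sigma h).$$

**It is slow on $D$.** A correlation function vanishes if it involves a timing cell twice. Otherwise, suppose that it involves $k_b$ spikes of key cell $b$, and a set $A$ of timing cells. It then equals

$$\rho=\rho^0(1+s\eta h_A),\qquad\rho^0=(2M)^{-|A|}\,\mathbb E\prod_b\xi_b^{k_b}.$$

Here $h_A$ is the average of $h$ over the times outside $A$, and $\eta$ is a constant with $|\eta|\le(2/3)^K$, by Lemma 5.

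Markov's inequality states that a polynomial of degree at most $d$ on $[-M,M]$ has derivative at most $d^2/M$ times its supremum (DeVore and Lorentz, 1993). Thus $|\partial^\alpha h_A|\le(d^2/M)^{|\alpha|}$, and the derivative vanishes if $|\alpha|>d$. By (16), $\rho^0/2\le\rho\le3\rho^0/2$, and $|\partial^\alpha\rho|\le\Omega^{|\alpha|}\rho^0/2$ for $\alpha\ne0$. This proves (10).

Since $h_\emptyset=0$, condition (2) follows with $R_a=2r$ for key cells and $R_a=1/M$ for timing cells. Consequently

$$RT\le80Km^3+2=O\Big(\frac MT\ln^4\frac MT\Big).\tag{17}$$

**It carries temporal information.** The statistic $V=\hat\sigma\Psi$ depends only on the spikes in $W$, and $|V|\le1$. From the density of the timing cells,

$$\mathbb E[sV]=\mathbb E[\sigma\hat\sigma]\;\mathbb E_0[h\Psi]\ge C_2/2.$$

Averaging over $s$ removes $h$ from that density. In the averaged response the times in $W$ are therefore uniform given the counts, and $\mathbb E[V\mid{\rm counts}]=0$.

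Now $\Delta I$ is the relative entropy of the true joint law from the law that makes $s$ and the times conditionally independent given the counts. Under the latter law, $sV$ has mean zero. Pinsker's inequality gives

$$\Delta I\ge\tfrac12\big(\mathbb E[sV]\big)^2\ge C_2^2/8.$$

Together with (17), this proves the lower bound in Case 3 and completes the proof of Theorem 1. ∎

## 8 Limitations

**The results concern the worst case.** Our examples change with $T$, so they do not contradict (1), which describes a fixed population. They are not proposed as models of cortex. In Case 3 the constant in the lower bound is very small, and we have not closed the logarithmic gap. In Case 2 the order is determined, but the constant is not.

**Correlations of every order are constrained.** Condition (2) cannot be verified from rates and pairwise correlograms alone. It also excludes an absolute refractory period followed by recovery, since an analytic autocorrelation cannot vanish on an interval without vanishing identically. In Theorem 2 the bin counts must be kept in full, and not clipped to zero or one.

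**Some restriction on growth with the order is necessary.** This follows from the lognormal example of Stieltjes (1894). Let a key cell fire at the constant rate $\xi=e^X/T$, with $X$ standard normal, and put $\sigma=\sin\pi X$. Then $\mathbb E[\sigma\xi^k]=0$ for every integer $k\ge0$. Let a second cell be Poisson with rate $1/T$, except that its law is multiplied by $1+2s\sigma t/T$ whenever it has exactly one spike in $W$, at time $t$.

Every correlation function of this pair is constant on the whole time axis. Yet the conditional mean of $\sigma$ given the key count is not identically zero, by uniqueness of the Laplace transform. Hence $\Delta I$ is positive, and by scaling it does not depend on $T$.

## 9 Discussion

The cubic law of Panzeri and Schultz (2001) was obtained as one term of a series. We have shown that, for populations slow on the whole axis, it has a counterpart which is an inequality, with the same coefficient and no restriction on the number of spikes. For populations slow only near the window, no such extension exists.

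The difference comes from positivity. The inversion formula (4) can magnify the relative variation of the correlation functions by a factor of order $e^{2\Lambda}$. Slow correlation functions can therefore produce response probabilities that change quickly, much as a band-limited function can superoscillate where it is small (Berry, 1994). But the same response probabilities must stay non-negative when continued outside the window. The affine density of section 6 would become negative immediately beyond its edges. A bounded margin restricts such behaviour enough to gain one power of $T$, and the whole axis gains a second.

Among related work, Marzen et al. (2015) studied how the entropy and other information measures of renewal spike trains scale with resolution. Lagarias and Rodgers (2019) asked when a lattice point process can reproduce the correlations of a given process, as seen through band-limited test functions. Neither addresses the stimulus information lost by binning a correlated population. The passage from Fisher information to mutual information through a logarithmic Sobolev inequality appears in Aras et al. (2019), and another such bound is given by Górecki et al. (2024). The additional step in Theorem 2 is to bound the Fisher information of each spike time, conditional on all the other spikes, by the bandwidth and mean rate alone.

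For data analysis, the conclusion is that smooth histograms and correlograms within a window do not by themselves justify counting spikes in it, even if they are smooth at every order. Once the population emits about $\frac12\ln(1/\Omega T)$ spikes, all of the stimulus information may lie in their timing.

## Appendix A

**Proof of Lemma 1.** For $u<v$, let $G(u,v)={\rm Ent}_{[u,v]}J$, $m=\int_u^vJ$ and $\bar J=m/(v-u)$. Differentiation gives

$$\partial_vG=J(v)\ln\frac{J(v)}{\bar J}-J(v)+\bar J,\qquad-\partial_u\partial_vG=\frac{(J(v)-\bar J)(\bar J-J(u))}m.$$

By the inequality $xy\le(x+y)^2/4$, followed by the Cauchy–Schwarz inequality,

$$-\partial_u\partial_vG\le\frac{(J(v)-J(u))^2}{4m}\le\frac14\int_u^v\frac{J'^2}J.$$

Both $G$ and $\partial_vG$ vanish on the diagonal. Thus $G(t_0,t_1)$ is the integral of $-\partial_u\partial_vG$ over $t_0<u<v<t_1$. The pairs with $u<t<v$ occupy an area $(t-t_0)(t_1-t)$, which gives the result. ∎

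**Proof of Lemma 2.** We use two classical results (Boas, 1954, sections 7.5 and 11.3). By Akhiezer's factorisation theorem, a function $J$ as in the lemma equals $|f|^2$ on $\mathbb R$, for some entire $f$ of exponential type at most $\Omega/2$. Any such $f$ that is bounded on $\mathbb R$ obeys the interpolation formula

$$f'(t)=\frac\Omega2\sum_k(-1)^kc_kf(t+\tau_k).$$

By the Cauchy–Schwarz inequality, $|f'(t)|^2\le(\Omega^2/4)\sum_kc_kJ(t+\tau_k)$. The lemma follows because $J'^2\le4J|f'|^2$. ∎

**Proof of Lemma 3.** First take $N=1$. Fix $u\in W$ and write $f(u+2Tw)=\sum_kb_kw^k$. The inequality of Carleman (1921) states that

$$\sum_{k\ge0}\frac{|b_k|^2}{k+1}\le\Big(\mathbb E_\theta\big|f(u+2Te^{{\rm i}\theta})\big|\Big)^2.$$

Every $u'\in W$ corresponds to some $|w|\le1/2$. Since $\sum_{k\ge1}(k+1)4^{-k}=7/9<1$, the Cauchy–Schwarz inequality gives

$$|f(u')-f(u)|^2\le\sum_{k\ge1}\frac{|b_k|^2}{k+1}.$$

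The variance of $f$ on $W$ is at most the mean of the left side over $u'$. As $b_0=f(u)$, we obtain

$$\mathbb E_\theta\big|f(u+2Te^{{\rm i}\theta})\big|\ge\big(|f(u)|^2+{\rm Var}f\big)^{1/2}.$$

The right side is convex in $f(u)$. Its average over $u$ is therefore at least $(|\mathbb Ef|^2+{\rm Var}f)^{1/2}=\|f\|$.

For general $N$ we argue by induction, as in Helson (2006). Put $z_1=u_1+2Te^{{\rm i}\theta_1}$, and let $\|\cdot\|'$ be the root mean square over the remaining variables. The case $N=1$ and Minkowski's integral inequality give

$$\|f\|\le\big\|\,\mathbb E_{z_1}|f(z_1,\cdot)|\,\big\|'\le\mathbb E_{z_1}\|f(z_1,\cdot)\|'.$$

The induction hypothesis completes the proof. ∎

## Appendix B

**Proof of Lemma 4.** To keep the total degree of order $M/T$, we apply a polynomial in one variable to a matrix that is affine in the times. Let $g=1/\sqrt{1000}$. Let $H$ be the symmetric matrix, indexed by $0,\dots,n$, with

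$$H_{kk}=t_k,\qquad H_{0k}=H_{k0}=gT\qquad(1\le k\le n),$$

and all other entries zero. For $T\le M$, its operator norm is at most $M+gT\sqrt n\le2M$.

Put $f(x)=1/(1+x^2/T^2)={\rm Re}\,(1+{\rm i}x/T)^{-1}$, and $F=f(H)_{00}$. Then $0\le F\le1$, and the Schur complement formula gives

$$F={\rm Re}\,\frac1{1+g^2U},\qquad U=\sum_{k=1}^nw_k,\qquad w_k=\frac1{1+{\rm i}t_k/T}.$$

Since ${\rm Re}\,w_k=|w_k|^2\ge0$, we have $|1+g^2U|\ge1$, and hence

$$|F-1+g^2\,{\rm Re}\,U|\le g^4|U|^2.\tag{B.1}$$

Let $\mathbb E_1$ denote $\mathbb E_0$ conditioned on $t_1$ being the only time in $W$. The times remain independent and symmetrically distributed, and ${\rm Im}\,w_k$ is odd in $t_k$. Therefore

$$\sum_{k\ge2}\mathbb E_1w_k=\sum_{k\ge2}\mathbb E_1|w_k|^2\le\frac{(n-1)\pi T}{2M-T}\le\pi.$$

As $|w_1|\le1$, it follows that $\mathbb E_1|U|^2\le(1+\sqrt{\pi^2+\pi})^2<22$.

Under $\mathbb E_1$, the variable $\Psi$ depends only on $t_1$ and has mean zero. Thus

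$$-\mathbb E_1[\Psi\,{\rm Re}\,U]=-\mathbb E_1[\Psi\,{\rm Re}\,w_1]=4\arctan\tfrac14-2\arctan\tfrac12>\tfrac1{20}.$$

By (B.1),

$$\mathbb E_1[\Psi F]\ge g^2/20-22g^4\ge g^2/40.$$

The function $f$ has Lipschitz constant at most $1/T$. By Jackson's theorem (DeVore and Lorentz, 1993), some real polynomial $q$ of degree at most $d$ approximates it on $[-2M,2M]$ with uniform error $O(M/Td)$. Choose $C_1$ so that this error is at most $g^2/80$. Then $G=q(H)_{00}$ is a polynomial of total degree at most $d$ in the times, and $|G-F|\le g^2/80$ on $D^n$.

Put $h=(G-\mathbb E_0G)/2$. Then $|h|\le1$, $\mathbb E_0h=0$, and $\mathbb E_1[\Psi h]\ge g^2/160$. By symmetry the same bound holds whichever time is the one in $W$. The probability that exactly one time lies in $W$ tends to $1/e$ as $T/M\to0$. We may therefore take $C_2=g^2/480$. ∎

**Proof of Lemma 5.** For each key cell independently, draw a level $\ell\in\{0,\dots,m\}$ with probability proportional to $2^{-\ell}$, and put $\xi=r2^{\ell/m}$. Let $\chi=(-1)^\ell$ for $\ell<m$, and $\chi=0$ for $\ell=m$. Define $\sigma$ as the product of the $K$ variables $\chi$.

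For $k\ge0$ put $x=2^{k/m-1}\ge1/2$. Then

$$\frac{|\mathbb E[\chi\xi^k]|}{\mathbb E\,\xi^k}=\frac{\big|\sum_{\ell<m}(-x)^\ell\big|}{\sum_{\ell\le m}x^\ell}.$$

An alternating sum of monotone terms is bounded in modulus by its largest term. If $x\le1$, the ratio is therefore at most $1/(1+x)\le2/3$. If $x\ge1$, it is at most $x^{m-1}/(x^{m-1}+x^m)\le1/2$. Independence of the cells gives (i).

For (ii), estimate each level by choosing the mean $rT2^{\ell/m}$ nearest to the observed count, and compute $\hat\sigma$ from the estimates. Adjacent means differ by at least $rT(\ln2)/m$, so an error requires a deviation of at least $y=rT/3m$. A Poisson variable of mean $\lambda$ deviates from it by $y$ or more with probability at most $2\exp[-y^2/(2\lambda+2y/3)]$. Since $\lambda\le2rT$ and $m\ge3$, the error probability for each cell is at most

$$2\exp\Big(-\frac{rT}{40m^2}\Big)=2e^{-m}\le2^{-m}.$$

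The level $m$ also has probability at most $2^{-m}$. Hence, with probability at least $1-2K2^{-m}\ge3/4$, every level is below $m$ and correctly estimated. In that event $\sigma\hat\sigma=1$, and so $\mathbb E[\sigma\hat\sigma]\ge1/2$. ∎
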